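# Logarithmic and Polynomial Regret in Learning to Schedule over Hybrid Channels for Remote State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports a scalar Gaussian autoregressive source with coefficient $a\neq0$ over either a fast Gilbert-Elliott (GE) channel or a reliable channel with delay $d\ge2$. It pays the squared estimation error and a price $\lambda>0$ per packet. Dutta, Singh and Bhatnagar proposed an actor-critic algorithm for this problem, without a rate. We ask how fast any algorithm can learn. The two unknown GE transition probabilities lie in a compact rectangle that satisfies their mean-square stability condition and surrounds the point where their four parameter regions meet. If $\lambda$ is below an explicit price $\lambda^\star$ and $a^{2d}>a^2+1$, we show that every algorithm has worst-case regret $\Omega(T^{1-\alpha/2})$ over $T$ slots, where $\alpha=\log\frac{a^{2d}-1}{a^{2d-2}-1}\big/\log a^2$. This regret exponent takes every value in $(0,1/2)$. The lower bound is $\Omega(\sqrt T)$ at $\lambda=\lambda^\star$ and $\Omega(\log T)$ in all remaining cases. A certainty-equivalent policy matches these bounds up to constant factors for every $\lambda$ if the rectangle is small enough. It also matches them for every rectangle if $\lambda$ is small enough, large enough, or equal to $\lambda^\star$. Thus, for $d=2$ and small $\lambda$, logarithmic worst-case regret is attainable exactly when $a^2$ is at most the golden ratio.

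**Index Terms:** Remote estimation, hybrid channels, Gilbert-Elliott channel, minimax regret, certainty equivalence.

## I. Introduction

A sensor in a networked control system has to weigh the cost of a transmission against the error that the transmission removes. For a scalar source and a single channel with known statistics, this trade-off is resolved by a threshold on the estimation error. This holds both for a perfect channel [2] and for a packet-drop channel with Markovian state [3].

A hybrid architecture offers a choice between a fast channel that suffers bursts of losses and a slow channel that loses nothing. Pan, Bedewy, Sun and Shroff [4] solved this problem for the age of information. Dutta, Singh and Bhatnagar [1] formulated it for the squared error of an autoregressive (AR) source. They divide the parameters into four regions according to the direction in which the channel is switched as the error grows. For unknown parameters they propose an actor-critic (AC) algorithm, whose stated guarantee is that the policy gradient vanishes along a subsequence. This leaves open how much learning must cost.

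Related work suggests that it should cost little. Threshold schedules for an unknown packet-drop channel are learned in [5]. Tang, Sun and Tassiulas [6] show that the minimax regret of sampling a Wiener process under unknown delay statistics is logarithmic. Leong, Quevedo and Liu [7] obtain logarithmic regret, for a fixed instance, when choosing among unknown memoryless channels. The model of [1] does not even require exploration, because the sensor sees the state of the fast channel whether or not it uses that channel.

We show that logarithmic worst-case regret can nevertheless be impossible. The cause is the reversal of the switching direction from one region to another. Our contributions are the following. They concern a compact rectangle of channel parameters that satisfies the stability assumption of [1] and surrounds the point where the four regions meet.

1. We prove lower bounds for all learning policies (Theorem 1). The worst-case regret is always $\Omega(\log T)$, and it is $\Omega(\sqrt T)$ at a critical price $\lambda^\star$. For all $\lambda<\lambda^\star$ it is $\Omega(T^{1-\alpha/2})$ once $a^{2d}>a^2+1$.

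2. We show that a certainty-equivalent policy attains these rates with no logarithmic gap (Theorems 2 and 3). This holds for every price on small rectangles, and for low, high and critical prices on arbitrary ones.

3. When $\lambda<\lambda^\star$ and $a^{2d}>a^2+1$, we also bound the quality of the stationary policy that an algorithm such as AC returns after $T$ slots. Its worst-case excess average cost is $\Omega(T^{-\alpha/2})$, and this is tight for low prices (Corollary 1).

The closest work in method is that of Goldenshluger and Zeevi [8]. For a one-armed bandit with i.i.d. covariates, they show that an assumed margin condition near the decision boundary produces finite, logarithmic or polynomial regret. We borrow this idea, together with the standard two-point and van Trees techniques. Here the margin has to be derived from an optimality equation with no closed-form solution, and the relevant decision boundary lies at infinite error. The learner also controls the distribution of the error, so it can try to avoid the difficult decisions. The power-law tail of an unstable estimation error under packet losses, which we exploit, is known [9]. Liu [10] recently classified minimax regret rates in adaptive LQG control, where the polynomial exponents are rational. Ours vary continuously with $a$. We know of no earlier regret bound for the model of [1].

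Section II states the problem. Sections III and IV develop the optimality equation and the structural estimates. These must be uniform up to the region boundaries, so we derive them directly and do not use the threshold theorem of [1]. Section V proves the regret bounds, and Section VI concludes. Three technical lemmas are in the Appendix.

*Notations:* $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on $a,d,\lambda$ and the rectangle $\Theta$, but not on time, the policy, or the parameter within $\Theta$. We write $A\asymp B$ if $\kappa B\le A\le CB$, and $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1(E)]$. The letter $w$ denotes a standard Gaussian variable. A function *has slopes in* an interval if all its difference quotients lie in that interval.

## II. Problem Formulation

### A. System Model

We use the model of [1]. The source is $x(t+1)=ax(t)+w(t)$, where $a\ne0$, the $w(t)$, $t\in\mathbb Z$, are i.i.d. $\mathcal N(0,1)$, and $x(0)=w(-1)$. The state $c(t)\in\{0,1\}$ of Channel 1 is a Markov chain independent of the noise, with $c(-1)=1$. Its one-step and $j$-step transition probabilities are $p_{cc'}$ and $p^{(j)}_{cc'}$. We write $\theta=(p_{01},p_{10})$.

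Time $0$ is a *decision time*. At a decision time $t$ the sensor sends $x(t)$ over Channel $u(t)\in\{1,2\}$.

- If $u(t)=1$, the packet arrives at $t+1$ when $c(t)=1$ and is lost otherwise. The next decision time is $t+1$.
- If $u(t)=2$, the packet arrives at $t+d$, where $d\ge2$. The next decision time is $t+d$.

If the latest packet received by time $t$ was sent at time $s$, the estimate is $a^{t-s}x(s)$. Before the first reception the estimate is $0$ and we put $s=-1$. The estimation error is therefore $\Delta(t)=Z(t,t-s)$, where
$$Z(t,m):=\sum_{i=0}^{m-1}a^iw(t-1-i)\sim\mathcal N(0,S_m),\qquad S_m:=\sum_{i=0}^{m-1}a^{2i}.$$
The cost of slot $t$ is $\ell(t)=\Delta(t)^2+\lambda\mathbf 1(t\text{ is a decision time})$, with $\lambda>0$.

### B. Learning Problem

Define
$$S:=S_d,\qquad \Sigma:=\sum_{j=1}^{d-1}S_j,\qquad p^\star:=\frac{a^{2d-2}}{S},\qquad \lambda^\star:=\frac{a^{2d}\,\Sigma}{d-1}.$$
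The line $p_{01}=p^\star$ separates $R_1\cup R_2$ from $R_3\cup R_4$ in [1, Definition 3]. All four regions meet at $\theta^\star:=(p^\star,1-p^\star)$.

**Assumption 1.** The parameter $\theta$ lies in a known product $\Theta\subset(0,1)^2$ of two compact intervals. The point $\theta^\star$ is interior to $\Theta$, and $a^2(1-p_{01})<1$ on $\Theta$.

The last condition is the standing assumption of [1]. Such rectangles always exist, since $a^2(1-p^\star)=1-1/S$. We fix a lower bound $\delta>0$ on all $p_{cc'}$ over $\Theta$. It also bounds every $p^{(j)}_{cc'}$, $j\geq1$, from below.

A policy $\pi$ chooses $u(t)$ from $x(0),\dots,x(t)$, the states $c(-1),\dots,c(t-1)$, its past actions and private randomness. It may depend on $a,d,\lambda,\Theta$ and the horizon $T$, but not on $\theta$. The estimator already uses $a$ and $d$, and revealing them to the sensor only strengthens the lower bounds.

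Let $g(\theta)$ be the optimal long-run average cost when $\theta$ is known. The regret and the minimax regret are
$$\mathrm{Reg}_T(\pi,\theta):=\mathbb E\sum_{t=0}^{T-1}\ell(t)-Tg(\theta),\qquad \mathrm{Reg}^\star_T:=\inf_\pi\sup_{\theta\in\Theta}\mathrm{Reg}_T(\pi,\theta).$$
The rates will be expressed through
$$\alpha:=\begin{cases}\log(S_d/S_{d-1})/\log a^2&\text{if }a^{2d}>a^2+1,\\ 2&\text{otherwise.}\end{cases}\tag{1}$$
We have $S_d=1+a^2S_{d-1}$ and $a^4S_{d-1}-S_d=a^{2d}-a^2-1$. Hence $1<\alpha<2$ in the first case.

## III. MDP Formulation and Value Iteration

### A. The Error Process

At a decision time $t$, let $n(t)$ be the number of consecutive failed Channel 1 attempts immediately preceding $t$. If $n(t)=n$, then for some $j\in\{1,d\}$,
$$c(t-n)=\dots=c(t-1)=0,\qquad \Delta(t-n+i)=Z(t-n+i,\,i+j)\quad(0\le i\le n).\tag{2}$$
The channel event in (2) is independent of the noise. Given the channel states before time $t-n$, its probability is at most $p_{00}^{n-1}$.

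**Lemma 1.** Under Assumption 1, every policy satisfies $\mathbb E\Delta(t)^2\le C$ and
$$\mathbb E\big[1+\Delta(t)^2;\ t\text{ is a decision time},\ n(t)\ge m\big]\le Ce^{-\kappa m}.$$

*Proof.* By (2), the left side is at most $2\sum_{n\ge m}p_{00}^{n-1}(1+S_{n+d})$. The bound follows because $\max\{1,a^2\}p_{00}$ is bounded away from $1$ on $\Theta$. If $t$ is not a decision time, then $\Delta(t)=a^i\Delta(t-i)+Z(t,i)$ for some decision time $t-i$ with $i<d$. Together with the case $m=0$, this gives the first claim. ∎

### B. Value Iteration

At decision times we use the state $(y,c)=(\Delta(t)^2,c(t-1))$. For a function $f$ on $[0,\infty)$, let
$$Kf(y):=\mathbb Ef\big((a\sqrt y+w)^2\big),\qquad \langle f\rangle_j:=\mathbb Ef(S_jw^2)=K^jf(0).$$
Put $\nu:=\delta/(d\sqrt S)$. For a pair of functions $h=(h_0,h_1)$, define $g[h]:=\nu\langle h_1\rangle_1$ and
$$\begin{aligned}Q^1_c[h](y)&:=y+\lambda-g[h]+p_{c0}Kh_0(y)+p_{c1}\langle h_1\rangle_1,\\ Q^2_c[h](y)&:=Sy+\Sigma+\lambda-d\,g[h]+p^{(d)}_{c0}\langle h_0\rangle_d+p^{(d)}_{c1}\langle h_1\rangle_d.\end{aligned}$$
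Here $y+\lambda$ and $Sy+\Sigma+\lambda$ are the expected costs up to the next decision time.

The $\mathcal N(0,S)$ density is at least $S^{-1/2}$ times the $\mathcal N(0,1)$ density. Hence each $Q^u_c[h](y)$ is a cost plus the integral of $h$ against a *nonnegative* measure. Its mass is $1-\nu$ for $u=1$ and $1-d\nu$ for $u=2$. In particular, $Q^u$ is monotone in $h$. Subtracting a common minorant in this way is a standard device for average cost problems [11].

**Proposition 1.** Under Assumption 1, the iteration $h\mapsto\min_uQ^u[h]$, started at $0$, increases to a fixed point $h=h^\theta$. Write $Q^u_c=Q^u_c[h^\theta]$ and $D_c=D_c^\theta:=Q_c^1-Q_c^2$.

a) We have $0\le h_c(y)\le Q^2_c(y)\le Sy+b$, where $b:=(\lambda+\Sigma+S^2)/(d\nu)$.

b) The functions $h_c$ and $D_c$ are concave, and $h_c$ has slopes in $[1,C]$. Put $L:=(1-a^2p_{00})^{-1}$ and $f_c:=a^2S(p^\star-p_{c1})$. Then $h_0$ has slopes between $S$ and $L$, and
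$$D_0\text{ has slopes between }f_0\text{ and }Lf_0.\tag{3}$$

c) There is $C_1\ge1$ such that $|D^\theta_c(y)-D_c^{\theta'}(y)|\le C_1|\theta-\theta'|(1+y)$ for all $\theta,\theta'\in\Theta$.

d) Let $\Gamma_\theta(t):=Q^{u(t)}_c(y)-h_c(y)\geq0$ at a decision time with state $(y,c)$, and $\Gamma_\theta(t):=0$ at other times. Then $g(\theta)=g[h^\theta]$, and every policy satisfies
$$\Big|\mathrm{Reg}_T(\pi,\theta)-\mathbb E\sum_{t<T}\Gamma_\theta(t)\Big|\le C.\tag{4}$$

Thus Channel 1 is optimal where $D_c<0$, Channel 2 is optimal where $D_c>0$, and a wrong choice costs $|D_c|$.

*Proof.* a) Applying $Q^2$ to the pair $(Sy+b,Sy+b)$ gives at most $Sy+b$. So the iterates increase and stay below this pair. By monotone convergence their limit is a fixed point.

b) Lemma 3 in the Appendix and induction show that the iterates are concave and nondecreasing. They also show that the $n$th iterate of $h_0$ has slopes in $[m_n,\max\{S,L\}]$, where $m_0=0$ and $m_{n+1}=\min\{S,1+a^2p_{00}m_n\}$. Since $m_n\to\min\{S,L\}$, the claim for $h_0$ follows. One more application of Lemma 3 gives the other claims, using $1+a^2p_{c0}S-S=f_c$ and $L-S=Lf_0$.

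c) Let $h'=h^{\theta'}$ and $\gamma\in[0,1]$. Both costs are at least $y+\lambda$, so a) gives
$$Q^{u}_{\theta}[(1+\gamma)h']\le(1+\gamma)Q^{u}_{\theta'}[h']-\gamma(y+\lambda)+C|\theta-\theta'|(1+y),$$
where the subscript indicates the parameter. For small $|\theta-\theta'|$, take $\gamma=C|\theta-\theta'|/\min\{1,\lambda\}$. Then the iterates for $\theta$ stay below $(1+\gamma)h'$.

Exchanging $\theta$ and $\theta'$ yields $|h_c^\theta(y)-h_c^{\theta'}(y)|\le C|\theta-\theta'|(1+y)$. For larger $|\theta-\theta'|$ this bound follows from a). Substitution into $Q^1-Q^2$ proves c).

d) Write $H(t)$ for the value of $h$ at the state at a decision time $t$, and let $t'$ be the next decision time. Given the information at $t$ and the action $u(t)$, the expectation of
$$\sum_{s=t}^{t'-1}(\ell(s)-g[h])+H(t')-H(t)$$
is $\Gamma_\theta(t)$. Sum over the decision times $t<T$. The last $t'$ lies in $[T,T+d)$, so by a) and Lemma 1 the boundary terms have bounded expectation.

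This proves (4) with $g[h]$ in place of $g(\theta)$. Since $\Gamma_\theta\ge0$, with equality for the policy that minimizes $Q^u$, we get $g(\theta)=g[h]$. ∎

## IV. Structural Results

### A. The Decision at Zero Error

Channel 2 saves energy, because it sends one packet in $d$ slots. The regret depends on whether this saving makes Channel 2 preferable at zero error.

**Definition 1.** Energy is *cheap* on $\Theta$ if $D^\theta_c(0)<0$ for all $\theta\in\Theta$ and both $c$. It is *expensive* on $\Theta$ if $D^\theta_c(0)>0$ for all $\theta\in\Theta$ and both $c$.

**Lemma 2.** Let Assumption 1 hold.

a) At $\theta^\star$, the functions $D_0$ and $D_1$ equal a constant with the sign of $\lambda-\lambda^\star$.

b) Energy is cheap if $\lambda<\lambda_-:=\delta a^2\Sigma/(d-1)$.

c) Energy is expensive if $\lambda>\lambda_+:=(\Sigma+S^2)/((d-1)\nu)$.

*Proof.* a) At $\theta^\star$ the two rows of the transition matrix agree, and $L=S$. So $h_0=h_1$ is affine with slope $S$. Substitution gives
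$$Q^1_c-h_c=\lambda+S-g=:e_1,\qquad Q_c^2-h_c=\lambda+\Sigma+S^2-dg=:e_2.$$
Since $\min\{e_1,e_2\}=0$, the constant $D_c=e_1-e_2$ has the sign of
$$de_1-e_2=(d-1)\lambda-\Sigma-S(S-d).$$
Now $S-d=(a^2-1)\Sigma$ and $(a^2-1)S=a^{2d}-1$. Hence this expression equals $(d-1)(\lambda-\lambda^\star)$.

b) Start from the state $(0,c)$ at time $0$ and use Channel 1 for $d$ slots. Iterating $h\le Q^1$ gives
$$Q_c^1(0)\le d(\lambda-g)+\sum_{j=1}^{d-1}\mathbb E\Delta(j)^2+\mathbb E\,h_{c(d-1)}(\Delta(d)^2).$$
Given the channel path, $\Delta(j)$ is $\mathcal N(0,S_m)$ for some $m\le j$, with $m=1$ if $c(j-1)=1$. The slopes of $h_{c'}$ are at least $1$, so $\langle h_{c'}\rangle_d-\langle h_{c'}\rangle_m\ge S_d-S_m$. Subtracting $Q_c^2(0)$ yields
$$D_c(0)\le(d-1)\lambda-\delta\sum_{j=1}^d(S_j-1)=(d-1)\lambda-\delta a^2\Sigma.$$

c) The infimum $\underline h\geq0$ of $h$ satisfies $\underline h\ge\lambda+(1-d\nu)\underline h$. Thus $\underline h\ge\lambda/(d\nu)$, and $Q_c^1(0)\ge\lambda+(1-\nu)\lambda/(d\nu)$. When $\lambda>\lambda_+$, this exceeds $b\ge Q_c^2(0)$. ∎

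### B. Errors at Which the Decision Is Ambiguous

By Proposition 1c), a small error in $\theta$ can change the decision only on a set of the form
$$\mathcal A_c(\varepsilon):=\{y\ge0:|D_c(y)|\le\varepsilon(1+y)\}.$$
This set may be unbounded, but it is short in the variable $1/y$. Let $\eta:=|p_{01}-p^\star|$.

**Proposition 2.** Let Assumption 1 hold, and let energy be cheap or expensive on $\Theta$. There is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $\theta\in\Theta$:

i) if $y,y'\in\mathcal A_c(\varepsilon)$, then $y\ge\kappa$ and $|1/y-1/y'|\le C\varepsilon$;

ii) if $y\in\mathcal A_0(\varepsilon)$, then $\eta\le C(1/y+\varepsilon)$.

*Proof.* By continuity and compactness, $\kappa\le|D_c(0)|\le C$. The slopes of $D_c$ are bounded. For small $\varepsilon$, every $y\in\mathcal A_c(\varepsilon)$ therefore satisfies $y\ge\kappa$ and $|D_c(y)|/y\le C\varepsilon$. By (3), $|f_0|\le|D_0(y)-D_0(0)|/y$, which proves ii).

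Now let $y<y'$ belong to $\mathcal A_c(\varepsilon)$. If energy is expensive, concavity gives
$$D_c(0)\Big(\frac1y-\frac1{y'}\Big)\le\frac{D_c(y)}y-\frac{D_c(y')}{y'}\le C\varepsilon,$$
and i) follows.

If energy is cheap, it suffices to find a number $m$ such that $e(z):=D_c(z)-mz$ is nondecreasing and $e(y)\le-\kappa$. Indeed, we then have
$$C\varepsilon\ge\frac{D_c(y')}{y'}-\frac{D_c(y)}{y}=\frac{e(y')}{y'}-\frac{e(y)}y\ge\kappa\Big(\frac1y-\frac1{y'}\Big).$$

*Case a): $p_{01}\ge p^\star$.* By (3), $D_0$ is nonincreasing, hence negative everywhere. So $h_0=Q_0^1$. Applying Lemma 3 repeatedly to this identity shows that $h_0$ is affine with slope $L$. Both $D_c$ are then affine, and we take $e\equiv D_c(0)$.

*Case b): $p_{01}<p^\star$.* Take $m=f_c$. By Lemma 4 in the Appendix, $e$ is nondecreasing and at most the constant $k_c$ defined there. That lemma and compactness give $\kappa_0>0$ such that $k_0\le-\kappa_0$, and such that $k_1\le-\kappa_0$ whenever $f_1\le\kappa_0$.

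It remains to treat $c=1$ with $f_1>\kappa_0$. Then $e(y)\le\varepsilon(1+y)-\kappa_0y$. This is at most $-\kappa$ for small $\varepsilon$, because $y$ is bounded away from $0$. ∎

## V. Regret Bounds

### A. Lower Bounds

**Theorem 1.** Under Assumption 1, the following hold for all sufficiently large $T$:

1) if $\lambda<\lambda^\star$ and $a^{2d}>a^2+1$, then $\mathrm{Reg}^\star_T\ge\kappa T^{1-\alpha/2}$;

2) if $\lambda=\lambda^\star$, then $\mathrm{Reg}^\star_T\ge\kappa\sqrt T$;

3) for every $\lambda>0$, $\mathrm{Reg}^\star_T\ge\kappa\log T$.

*Proof.* Replacing $x(t)$ by $(-1)^tx(t)$ if necessary, assume $a>0$. Fix a policy. We use only the parameters $\theta(p):=(p,1-p^\star)$. For $t,n\ge d$, define the *outage*
$$B_{t,n}:=\{c(t-d)=\dots=c(t-1)=1,\ \ c(t)=\dots=c(t+n-1)=0\}.$$
We use the following three facts.

(F1) Given the channel states before time $t-d$, the probability of $B_{t,n}$ lies between $\delta^{d+1}p_{00}^{n-1}$ and $p_{00}^{n-1}$.

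(F2) If $B_{t,n}$ and $B_{\tilde t,n}$ both occur and $t<\tilde t$, then $\tilde t-d\ge t+n$.

(F3) On $B_{t,n}$, the interval $(t,t+n]$ contains a decision time. At every such time the observed channel state is $0$, and the latest received packet was sent no earlier than $t-d$.

For (F3), note that any $d$ consecutive times contain a decision time, and a packet sent in $[t-d,t)$ is delivered whichever channel carries it.

**Part 1.** Let $\varepsilon=\varepsilon_1/\sqrt T$, where $\varepsilon_1$ is a small constant chosen below. The other constants in this part do not depend on $\varepsilon_1$, provided $T$ is large. We label quantities belonging to $\theta(p^\star\pm\varepsilon)$ by $\pm$. Lemma 2a), Proposition 1c) and (3) give
$$D_0^+(y)\le-\kappa,\qquad D_0^-(y)\ge a^2S\varepsilon y-C\qquad(y\ge0).$$
Let $n\ge d$ be the least integer for which the second bound is at least $1$ at $y=S_n$. Then $a^{2n}\asymp1/\varepsilon$. The noise event
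$$W_t:=\{w(s)\ge0\text{ for }t-d\le s<t,\ \ Z(t+n,n)\ge\sqrt{S_n}\}$$
has probability $2^{-d}\,\mathbb P(w\ge1)$. On $B_{t,n}\cap W_t$ there are two possibilities.

- The policy uses Channel 2 at some decision time in $(t,t+n]$. Then $\Gamma_+\ge\kappa$ at that time.
- It does not. Then $t+n$ is a decision time, and the latest received packet was sent in $[t-d,t]$. Hence $\Delta(t+n)\ge Z(t+n,n)\ge\sqrt{S_n}$. Since $u(t+n)=1$, we get $\Gamma_-(t+n)\ge1$.

Let $N$ count the $t\in[d,T-n)$ for which $B_{t,n}\cap W_t$ occurs, and let $X_\pm:=\sum_{t<T}\Gamma_\pm(t)$. Under both parameters, the actions are the same function of the channel path, the noise and the private randomness. By (F2),
$$X_++X_-\ge\kappa N\quad\text{on every sample path.}\tag{5}$$

Since $1-p^\star=a^{-2\alpha}$ and $n\varepsilon\to0$, (F1) gives $\mathbb P_+(B_{t,n}\cap W_t)\asymp\varepsilon^\alpha$. By (F1) and (F2), two different such events occur together with probability at most $C\varepsilon^{2\alpha}$. Therefore
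$$\mathbb E_+N\asymp T\varepsilon^\alpha\to\infty,\qquad \mathbb E_+N^2\le C(\mathbb E_+N)^2.$$

Let $\Lambda=d\mathbb P_-/d\mathbb P_+$ on the first $T$ slots. Each channel transition contributes at most $C\varepsilon^2$ to the relative entropy. By Pinsker's inequality, the total variation distance $V=\mathbb E_+\max\{1-\Lambda,0\}$ is at most $C\varepsilon_1$. By (5) and the Cauchy-Schwarz inequality,
$$\mathbb E_+X_++\mathbb E_-X_-\ge\kappa\,\mathbb E_+[N\min\{1,\Lambda\}]\ge\kappa\Big(\mathbb E_+N-\sqrt{V\,\mathbb E_+N^2}\Big).$$
Fix $\varepsilon_1$ so small that $V\le1/2$ and the last bracket is at least $\mathbb E_+N/2$. Then (4) gives
$$\mathrm{Reg}_T(\pi,\theta_+)+\mathrm{Reg}_T(\pi,\theta_-)\ge\kappa T\varepsilon^\alpha-C.\tag{6}$$
Since $T\varepsilon^\alpha=\varepsilon_1^\alpha T^{1-\alpha/2}$, this proves part 1.

**Part 2.** Now $D_0^{\theta^\star}\equiv0$, so $|D_0^\pm(0)|\le C_1\varepsilon$. By (3), there is a constant $M>0$ such that $D_0^+(y)\le-\varepsilon$ and $D_0^-(y)\ge\varepsilon$ for $y\ge M^2$.

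Take $n=d$ and $W_t:=\{w(s)\ge M\text{ for }t-d\le s<t+d\}$. On $B_{t,d}\cap W_t$, the decision times in (F3) have $\Delta\ge M$. Either action then costs at least $\varepsilon$ under one of the two parameters. So $X_++X_-\ge\varepsilon N$, with $\mathbb E_+N\asymp T$ and $N\le T$. The argument leading to (6) gives a lower bound of order $\varepsilon T$, which is of order $\sqrt T$.

**Part 3.** By part 2 we may assume $\lambda\ne\lambda^\star$. Consider $p$ near $p^\star$, on the side where $D_0(0)$ and $f_0$ have opposite signs. By (3), $D_0^{\theta(p)}$ has a unique zero $\tau(p)$, and $\tau(p)\to\infty$ as $p\to p^\star$.

Fix a compact interval $I$ of such $p$ on which $\tau$ is not constant. For some constant $Y$ we have
$$\tau(p)<Y,\qquad|D_0^{\theta(p)}(y)|\ge\kappa|y-\tau(p)|\qquad(p\in I,\ y\geq0).\tag{7}$$
By Proposition 1c), $\tau$ is Lipschitz on $I$. We can therefore choose a density $\mu$, the square of a smooth function supported inside $I$, with $\int\tau'\mu\ne0$. Draw $p$ from $\mu$.

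We use the van Trees inequality [12]. For such a prior, an absolutely continuous $\tau$, and a smooth likelihood with Fisher information $\mathcal I(p)$, every estimator satisfies
$$\mathbb E(\hat\tau-\tau(p))^2\ge\frac{(\int\tau'\mu)^2}{\int\mathcal I\mu+\int(\mu')^2/\mu}.$$
For at most $t$ channel transitions, $\mathcal I(p)\le t/(p(1-p))$. Hence any estimator based on them and on independent randomness has
$$\mathbb E(\hat\tau-\tau(p))^2\ge\kappa/t.\tag{8}$$

We now extract such an estimator from the policy. On $B_{t,d}$, let $t'$ be the first decision time in $(t,t+d]$, and write $\Delta(t')=\xi+w(t'-1)$. Both $t'$ and $\xi$ are determined by the channel path, the private randomness and the noise before time $t'-1$. Given these and $p$, the variable $w(t'-1)$ is standard Gaussian, and $u(t')$ is a function of $\Delta(t')$.

Let $\hat\tau$ be the Lebesgue measure of those $y\in[0,Y]$ for which the error $\sqrt y$ leads to the action that is optimal below the threshold. That action is the same for all $p\in I$. The set $E\subset[0,Y]$ on which the chosen action is wrong has measure at least $|\hat\tau-\tau(p)|$. Therefore
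$$\int_E|y-\tau(p)|\,dy\ge(\hat\tau-\tau(p))^2/4.$$

If $|\xi|\le C_2:=\sum_{i<2d}a^i$, then $\Delta(t')^2$, restricted to $\Delta(t')>0$, has conditional density at least $\kappa$ on $[0,Y]$. By (F3), the event $W:=\{|w(s)|\le1\text{ for }t-d\le s<t+d\}$ implies $|\xi|\le C_2$. Using (7), we obtain
$$\mathbb E[\Gamma_{\theta(p)}(t');B_{t,d}]\ge\kappa\,\mathbb E[(\hat\tau-\tau(p))^2;B_{t,d},|\xi|\le C_2]\ge\kappa\,\mathbb E[(\hat\tau-\tau(p))^2;B_{t,d}\cap W].$$

On $B_{t,d}$, the variable $\hat\tau$ is a function of the channel states before $t-d$, the noise and the private randomness. Given these and $p$, the event $B_{t,d}$ has probability at least $\delta^{2d}$. The event $W$ has a fixed positive probability, and conditioning on it leaves the noise independent of $p$ and of the channel. So (8) bounds the last expression below by $\kappa/t$.

By (F2), different outages use different times $t'$. Summing over $d\le t<T-d$ and applying (4) completes the proof. ∎

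### B. A Certainty-Equivalent Policy

For $t\ge2$, let $m(t)$ be the largest power of two not exceeding $t/2$. Let $\hat\theta(t)$ be the projection onto $\Theta$ of the empirical transition frequencies of $c(-1),\dots,c(m(t)-1)$, with the convention $0/0=0$. Put $\hat\theta(0)=\hat\theta(1)=\theta^\star$. At a decision time $t$, the policy $\pi^{\rm ce}$ uses Channel 2 if and only if
$$D^{\hat\theta(t)}_{c(t-1)}\big(\Delta(t)^2\big)>0.$$
It does not need to know $T$, and it solves the optimality equation $O(\log T)$ times.

**Theorem 2.** Under Assumption 1, the following hold for all $T\ge2$ and $\theta\in\Theta$:

1) for every $\lambda>0$, $\mathrm{Reg}_T(\pi^{\rm ce},\theta)\le C\sqrt T$;

2) if energy is cheap, then $\mathrm{Reg}_T(\pi^{\rm ce},\theta)\le C\sum_{t=1}^Tt^{-\alpha/2}$, and also $\mathrm{Reg}_T(\pi^{\rm ce},\theta)\le C\eta^{\alpha-2}\log T$ when $\eta=|p_{01}-p^\star|>0$;

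3) if energy is expensive, then $\mathrm{Reg}_T(\pi^{\rm ce},\theta)\le C\log T$.

*Proof.* We bound $\mathbb E\Gamma_\theta(t)$ for $t\ge4$ and use (4). The first four slots contribute at most $C$.

After $m$ transitions, the error of an empirical frequency is a martingale with second moment at most $m$, divided by the number of visits to the corresponding state. Each step enters that state with conditional probability at least $\delta$. By Chebyshev's inequality, there are fewer than $\delta m/4$ visits with probability at most $C/m$. Hence the mean squared error is at most $C/m$, and projection does not increase it.

At most two estimates are used during $[t/2,t]$. Therefore
$$\varepsilon:=C_1\max_{t/2\le s\le t}|\hat\theta(s)-\theta|\quad\text{satisfies}\quad\mathbb E\varepsilon^2\le C/t.\tag{9}$$
The variable $\varepsilon$ is measurable with respect to $\mathcal G:=\sigma(c(s):s<t/2)$.

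By Proposition 1c), at a decision time with state $(y,c)$,
$$\Gamma_\theta(t)\le\varepsilon(1+y)\mathbf 1(y\in\mathcal A_c(\varepsilon)).$$
By Lemma 1, the event $n(t)>t/2$ contributes at most $Ce^{-\kappa t}$ to $\mathbb E\Gamma_\theta(t)$. Let $q_m$ be the density of $S_mw^2$. For $n\le t/2$, (2) gives
$$\mathbb E[\Gamma_\theta(t);n(t)=n\mid\mathcal G]\le p_{00}^{n-1}\sum_{j\in\{1,d\}}\sum_c\varepsilon\int_{\mathcal A_c(\varepsilon)}(1+y)\,q_{n+j}(y)\,dy,\tag{10}$$
where only $c=0$ occurs if $n\ge1$.

**Part 1.** Extending the integrals to $[0,\infty)$ shows that the sum of (10) over $n$ is at most $C\varepsilon$. By (9), $\mathbb E\Gamma_\theta(t)\le Ct^{-1/2}$.

**Part 2.** If $\varepsilon>\varepsilon_0$, the preceding bound is at most $C\varepsilon^2$. So let $0<\varepsilon\le\varepsilon_0$, and substitute $v=1/y$. By Proposition 2i), $1+y\le Cy$ on $\mathcal A_c(\varepsilon)$, and the image $J_c$ of this set has diameter at most $C\varepsilon$.

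For $n\le1$ we have $q_{n+j}(y)\le Cy^{-3}$. These terms contribute at most $C\varepsilon\sum_c\int_{J_c}dv\le C\varepsilon^2$.

For $n\ge2$ we use Lemma 5 in the Appendix, with its exponent $\beta=\beta(\theta)$. These terms contribute at most
$$C\varepsilon\int_{\mathcal A_0(\varepsilon)}y^{-\beta}\,dy=C\varepsilon\int_{J_0}v^{\beta-2}\,dv\le C\varepsilon^2(\eta+\varepsilon)^{\beta-2}.\tag{11}$$
To verify the last step, suppose first that $\eta/\varepsilon$ exceeds a large constant. Then Proposition 2ii) gives $v\ge\kappa\eta$ on $J_0$, and the bound follows. Otherwise, bound the integral by $\int_0^{C\varepsilon}v^{\beta-2}dv\le C\varepsilon^{\beta-1}$.

By Lemma 5, $|\beta-\alpha|\le C(\eta+\varepsilon)$. Since $z|\log z|$ is bounded on bounded intervals, $(\eta+\varepsilon)^{\beta-\alpha}\le C$. The sum of (10) is therefore at most
$$C\varepsilon^2(\eta+\varepsilon)^{\alpha-2}.\tag{12}$$
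This is at most $C\varepsilon^\alpha$, and also at most $C\eta^{\alpha-2}\varepsilon^2$. Both claims follow from (9) and Jensen's inequality.

**Part 3.** The terms with $n\le1$, and the case $\varepsilon>\varepsilon_0$, again give $C\varepsilon^2$.

If $n(t)=n\in[2,t/2]$, the policy chose Channel 1 at time $s=t-n+1$. At that time the observed channel state was $0$ and the error was $Z':=Z(s,j+1)$. Since energy is expensive, (3) gives
$$0\ge D_0^{\hat\theta(s)}(Z'^2)\ge\kappa-C(\eta+\varepsilon)Z'^2.$$
We may thus insert the factor $C(\eta+\varepsilon)Z'^2\ge1$ before taking the expectation that leads to (10).

The variables $Z'$ and $Z:=Z(t,n+j)$ are centered and jointly Gaussian, so
$$\mathbb E[Z'^2\mid Z]\le S_{j+1}(1+Z^2/S_{n+j}).$$
The integrand in (10) therefore gains the factor $C(\eta+\varepsilon)(1+y/S_{n+j})$. Lemma 5 still applies, and (11) improves to $C\varepsilon^2(\eta+\varepsilon)^{\beta-1}\le C\varepsilon^2$. By (9), $\mathbb E\Gamma_\theta(t)\le C/t$. ∎

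### C. The Minimax Regret

Combining the two theorems gives our main result.

**Theorem 3.** Let Assumption 1 hold, together with one of the following:

i) $\lambda<\lambda_-$, or $\lambda=\lambda^\star$, or $\lambda>\lambda_+$, with $\lambda_\pm$ as in Lemma 2;

ii) $\lambda>0$ is arbitrary, and $\Theta$ lies in a sufficiently small neighborhood of $\theta^\star$, depending on $a,d,\lambda$.

Then, as $T\to\infty$,
$$\mathrm{Reg}_T^\star\asymp\begin{cases}T^{1-\alpha/2}&\text{if }\lambda<\lambda^\star\text{ and }a^{2d}>a^2+1,\\ \sqrt T&\text{if }\lambda=\lambda^\star,\\ \log T&\text{otherwise,}\end{cases}$$
and $\pi^{\rm ce}$ attains this order.

*Proof.* Theorem 1 gives the lower bounds, and part 1 of Theorem 2 settles $\lambda=\lambda^\star$. In the other cases it suffices to show that energy is cheap if $\lambda<\lambda^\star$ and expensive if $\lambda>\lambda^\star$.

Under i), this follows from Lemma 2. For ii), fix one rectangle satisfying Assumption 1 and keep its $\delta$ for all smaller rectangles, so that the functions $D^\theta_c$ do not change. By Lemma 2a) and Proposition 1c), $D_c^\theta(0)$ has the sign of $\lambda-\lambda^\star$ in a neighborhood of $\theta^\star$. ∎

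An AC algorithm may instead be judged by the policy it returns. Let $J(\pi,\theta)$ be the average cost of a stationary, possibly randomized, policy $\pi$ that acts on $(\Delta(t),c(t-1))$.

**Corollary 1.** Let Assumption 1 hold, with $\lambda<\lambda^\star$ and $a^{2d}>a^2+1$. For large $T$, any algorithm that returns a stationary policy $\hat\pi$ after $T$ slots satisfies
$$\sup_{\theta\in\Theta}\mathbb E\big[J(\hat\pi,\theta)-g(\theta)\big]\ge\kappa T^{-\alpha/2}.$$
If energy is cheap, the policy that uses Channel 2 exactly where $D_c^{\hat\theta(T)}>0$ attains this order.

*Proof.* Fix a stationary $\pi$. Run the iteration of Proposition 1 on functions of $(\Delta,c)$, with the minimum replaced by the average under $\pi$. The iterates stay below $M_c\Delta^2+C$, where $M_0=\max\{S,L\}$ and $M_1=S+a^2M_0$. The telescoping argument of part d), applied to their limit, gives
$$\big|\mathrm{Reg}_T(\pi,\theta)-T(J(\pi,\theta)-g(\theta))\big|\le C,$$
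uniformly in $\pi$.

By (6), the excess costs of every stationary policy at $\theta_+$ and $\theta_-$ sum to at least $\kappa T^{-\alpha/2}$. Both are nonnegative, and the two laws of the training data are within total variation distance $1/2$. This proves the lower bound.

For the upper bound, the derivation of (12) applies equally when a fixed $\hat\theta$ is used at all times. It gives $J-g\le C|\hat\theta-\theta|^\alpha$, and (9) completes the proof. ∎

### D. Intuition Behind the Exponent

Suppose that energy is cheap and Channel 1 is in an outage. If $p_{01}=p^\star+\varepsilon$, the sensor should stay on Channel 1 however large the error becomes. If $p_{01}=p^\star-\varepsilon$, it should leave once $\Delta^2$ is of order $1/\varepsilon$. The threshold thus passes through infinity at the region boundary.

For an unstable source, an outage long enough to produce such an error begins in a given slot with probability of order $\varepsilon^\alpha$, when $\alpha<2$. Each such outage forces a choice that is wrong by a constant amount for one of the two channels. Leaving early does not help, because that is itself a mistake for the better channel. Over $T$ slots the channels cannot be told apart if $\varepsilon$ is a small multiple of $T^{-1/2}$. The total loss is then of order $T^{1-\alpha/2}$.

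Misplacing a finite threshold by $\varepsilon$ costs only order $\varepsilon^2$ per slot. Long outages dominate this cost exactly when $\alpha<2$, that is, when $a^2$ exceeds the positive root of $z^d=z+1$. For $d=2$ this root is the golden ratio. The critical values of $|a|$ for $d=2,3,4$ are about $1.272$, $1.151$ and $1.105$. For $d=4$ and $a=1.2$, the regret exponent is about $0.30$.

## VI. Conclusion

Under Assumption 1, no algorithm for the hybrid channel model of [1] has worst-case regret of order below $\log T$. If $\lambda<\lambda^\star$ and $a^{2d}>a^2+1$, none improves on the order $T^{1-\alpha/2}$, although the channel state is always observed. Certainty equivalence attains these limits under the hypotheses of Theorem 3. When energy is cheap, the polynomial rate comes from channels close to the line $p_{01}=p^\star$, and the regret at each fixed channel off this line is $O(\log T)$.

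We have not determined the exact rate when the rectangle is large, $\lambda\ne\lambda^\star$, and energy is neither cheap nor expensive on it. There the minimax regret lies between the bounds of Theorem 1 and $C\sqrt T$.

## Appendix

**Lemma 3.** Let $f$ be continuous on $[0,\infty)$ with at most linear growth. If $f$ is nondecreasing or concave, so is $Kf$. If $f$ has slopes in $[m,M]$, then $Kf$ has slopes in $[a^2m,a^2M]$.

*Proof.* The noncentral chi-square variable $(a\sqrt y+w)^2$ has the law of $\chi^2_{1+2N}$, where $N$ is Poisson with mean $a^2y/2$. Thus $Kf(y)=\mathbb E\phi_N$, with $\phi_k:=\mathbb Ef(\chi^2_{1+2k})$.

The variables $\chi^2_{1+2k}$ can be realized as a random walk in $k$ with i.i.d. nonnegative steps. Hence $(\phi_k)$ is nondecreasing if $f$ is, and concave if $f$ is. The first two derivatives of $\mathbb E\phi_N$ with respect to the Poisson mean are $\mathbb E[\phi_{N+1}-\phi_N]$ and $\mathbb E[\phi_{N+2}-2\phi_{N+1}+\phi_N]$. This proves the first claim.

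For the second, apply the first to $f-my$ and $My-f$, and note that $K$ maps $y$ to $a^2y+1$. ∎

**Lemma 4.** Let Assumption 1 hold, and put $U_c:=\max\{-D_c,0\}$. Then
$$D_c(y)=f_cy+k_c-p_{c0}KU_0(y),\tag{13}$$
where the constants $k_c$ are continuous in $\theta$. If energy is cheap and $f_0\ge0$, then $KU_0$ is nonincreasing and $k_0<0$. If in addition $f_1\le0$, then $k_1<0$.

*Proof.* Write $Q^2_c(y)=Sy+b_c$, so that $h_c=Sy+b_c-U_c$. Substitution into $Q^1_c$ gives (13), with
$$k_c=\lambda-g+S+p_{c0}b_0+p_{c1}b_1-b_c-p_{c1}\langle U_1\rangle_1.$$
Since $k_c=D_c(0)+p_{c0}\langle U_0\rangle_1$, continuity follows from Proposition 1c).

Let energy be cheap and $f_0\ge0$. By (3), $U_0$ is nonincreasing, and by Lemma 3 so is $KU_0$. Hence
$$k_0\le D_0(0)+p_{00}U_0(0)=p_{01}D_0(0)<0.$$

Suppose also that $f_1\le0$. Then $\rho:=p_{11}-p_{01}\in[0,1)$. The definition of $Q^2$ gives
$$b_0-b_1=\rho^d\langle h_0-h_1\rangle_d=\rho^d\big(b_0-b_1+\langle U_1-U_0\rangle_d\big).$$
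With $\omega:=\rho^d/\sum_{i<d}\rho^i$, it follows that
$$k_1-k_0=(1-\rho)(b_0-b_1)-\rho\langle U_1\rangle_1=\omega\langle U_1-U_0\rangle_d-\rho\langle U_1\rangle_1.\tag{14}$$
Since $a^2\rho\le a^2p_{00}<1$, we have $\rho^{d-1}a^{2i}\le\rho^{d-1-i}$ for $0\le i<d$. Summing over $i$ gives $\omega S\le\rho$.

Assume that $k_1\ge0$. By (13),
$$|f_1|y-k_1\le U_1(y)\le|f_1|y+KU_0(y).$$
Moreover, $\langle KU_0\rangle_d=\langle U_0\rangle_{d+1}\le\langle U_0\rangle_d$. So (14) yields
$$k_1-k_0\le\omega S|f_1|-\rho(|f_1|-k_1)\le\rho k_1.$$
Then $k_0\ge(1-\rho)k_1\ge0$, a contradiction. ∎

**Lemma 5.** Let Assumption 1 hold. Put $\beta(\theta):=\min\{2,\log(1/p_{00})/\log a^2\}$ if $|a|>1$, and $\beta(\theta):=2$ otherwise. Then $1+\kappa\le\beta\le2$, $|\beta-\alpha|\le C|p_{01}-p^\star|$, and
$$\sum_{m\ge1}p_{00}^m\,(1+y/S_m)\,q_m(y)\le Cy^{-1-\beta}\qquad(y>0).$$

*Proof.* The first claim follows from Assumption 1. The second holds because $\beta$ is a Lipschitz function of $p_{01}$ that equals $\alpha$ at $p^\star$, by (1) and the identity $1-p^\star=S_{d-1}/S_d$.

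For the third claim, let $z_m:=y/S_m$ and $\psi(z):=(1+z)\sqrt{z/(2\pi)}\,e^{-z/2}$. The sum equals $y^{-1}\sum_mp_{00}^m\psi(z_m)$. If $|a|\le1$, the bound follows from $\psi(z)\le Cz^{-2}$ and $S_m\le m$.

If $|a|>1$, then $p_{00}^m\le|a|^{-2m\beta}\le CS_m^{-\beta}$. The sum is therefore at most
$$Cy^{-1-\beta}\sum_mz_m^\beta\psi(z_m)\le Cy^{-1-\beta}\sum_m\min\{z_m,1/z_m\}.$$
The last series is bounded uniformly in $y$, because $z_{m+1}\le z_m/a^2$. ∎
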